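# On the error distribution of conditional ε-subgradient methods for convex–concave saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme of Larsson, Patriksson and Strömberg (2003), in which one component of a saddle-point is generated by conditional ε-subgradient steps and the other by averaging inexact subproblem solutions. The saddle function is continuous and convex–concave on a product of compact convex sets. We assume only that the step lengths have a divergent sum and that the distance between successive iterates tends to zero. The subproblem errors need not vanish. With the iterations weighted by their step lengths, we determine the closure, over all problems in all dimensions, of the set of limiting joint distributions of subproblem error, primal error and dual error. In particular, if the subproblems are solved to within ε, then the iterates whose duality gap against the current average is at least kε have asymptotic weight at most exp(1−k), for every k ≥ 1. This bound involves no problem data, and it is best possible even for bilinear problems on boxes. The original convergence theorem is recovered under weaker conditions, and it is extended to scaled directions when the directions are bounded or the feasible set has interior points.

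*Keywords:* Convex programming; Saddle-point problems; Inexact subproblems; Ergodic convergence

## 1. Introduction

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be non-empty, convex and compact, and let $\mathcal L$ be continuous and convex–concave on $X\times Y$. We seek $(x^*,y^*)\in X\times Y$ with

$$\mathcal L(x^*,y)\le \mathcal L(x^*,y^*)\le \mathcal L(x,y^*),\qquad (x,y)\in X\times Y.\tag{SP}$$

The functions

$$f(x):=\max_{y\in Y}\mathcal L(x,y),\qquad \theta(y):=\min_{x\in X}\mathcal L(x,y)\tag{1}$$

are continuous, and $v^*:=\min_X f=\max_Y\theta$. The solution set of (SP) is $X^*\times Y^*$, where $X^*$ is the set of minimizers of $f$ and $Y^*$ is the set of maximizers of $\theta$.

Larsson, Patriksson and Strömberg [11] minimize $f$ by conditional ε-subgradient steps. Each step uses an $\varepsilon_t$-optimal solution $y^t$ to the maximization problem in (1), and the step lengths satisfy

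$$\alpha_t>0,\qquad \alpha_t\to0,\qquad \sum_t\alpha_t=\infty.\tag{2}$$

Their main result [11, Theorem 20] is that the iterates converge to a point of $X^*$ while the weighted averages of the $y^t$ approach $Y^*$. It requires unscaled and bounded directions, $\sum\alpha_t^2<\infty$, $\varepsilon_t\to0$ and $\sum\alpha_t\varepsilon_t<\infty$. They point out that exactness in the limit may be unattainable in practice, and they leave scaled directions for future work.

**Example 1** (*Lagrangian relaxation*). Let $\mathcal L(x,y)=c(y)-x^{\mathrm T}g(y)$, where $c$ is concave, the components of $g$ are convex, and $X\subset\mathbb R^n_+$ is a compact set of multipliers. If the relaxed problem is solved by a heuristic with a fixed additive guarantee ε, then $\varepsilon_t\to0$ cannot be assumed.

We describe what the scheme delivers when the errors persist. Two inequalities, (12) and (13) below, constrain the limiting distribution of the errors. Up to closure, and with the dimension unrestricted, there are no other constraints. This gives sharp tail and moment bounds for the duality gap. The theorem of [11] corresponds to the case in which the distribution of the subproblem errors collapses to zero.

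We write $\operatorname{proj}$ and $\operatorname{dist}$ for the Euclidean projection and distance, and $a_+:=\max\{a,0\}$. Further, $D$ is the diameter of $X$, $\Omega:=\max\mathcal L-\min\mathcal L$, and $X^\ell:=\{x\in X\mid f(x)\le v^*+\ell\}$. Convergence of probability distributions means weak convergence.

Section 2 treats the iterates in $X$. Section 3 adds the averages in $Y$ and establishes the main result, Theorem 19.

## 2. Conditional ε-subgradient optimization with persistent errors

Given $x^t\in X$, choose $y^t\in Y$ and a vector $\gamma^t$ such that

$$\mathcal L(z,y^t)\ge\mathcal L(x^t,y^t)+(\gamma^t)^{\mathrm T}(z-x^t),\qquad z\in X.\tag{3}$$

For instance, $\gamma^t$ may be a subgradient of $\mathcal L(\cdot,y^t)$ plus any normal to $X$ at $x^t$. With a step length $\lambda_t>0$, set

$$x^{t+1}:=\operatorname{proj}(x^t-\lambda_t\gamma^t,X),\qquad A_t:=\sum_{s=0}^{t-1}\lambda_s,\qquad \hat y^t:=A_t^{-1}\sum_{s=0}^{t-1}\lambda_sy^s.\tag{4}$$

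An infinite sequence generated in this way is called a *run*. Its subproblem, primal and dual errors are

$$\varepsilon_t:=f(x^t)-\mathcal L(x^t,y^t),\qquad u_t:=f(x^t)-v^*,\qquad d_t:=v^*-\theta(\hat y^t).\tag{5}$$

All three lie in $[0,\Omega]$. Our condition on a run is

$$A_t\to\infty\qquad\text{and}\qquad\Delta_t:=\|x^{t+1}-x^t\|\to0.\tag{6}$$

### 2.1. Step lengths, unscaled and scaled directions

Let $\bar\gamma^t$ be the orthogonal projection of $\gamma^t$ onto the subspace parallel to the affine hull of $X$, and let $\rho_t:=\lambda_t\|\bar\gamma^t\|\Delta_t$.

**Lemma 2** (one step and its remainder). *For all $t$ and all $z\in X$,*

$$\tfrac12\|x^{t+1}-z\|^2\le\tfrac12\|x^t-z\|^2+\lambda_t[\mathcal L(z,y^t)-\mathcal L(x^t,y^t)]+\rho_t.\tag{7}$$

*If $\Delta_t\to0$, then there are $C$ and $t_0$ such that*

$$\sum_{s=a}^{b-1}\Delta_s\le\sum_{s=a}^{b-1}\lambda_s\|\bar\gamma^s\|\le C(1+A_b-A_a),\qquad b>a\ge t_0.\tag{8}$$

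**Proof.** Replacing $\gamma^t$ by $\bar\gamma^t$ changes neither (3) nor (4). In particular, $\Delta_t\le\lambda_t\|\bar\gamma^t\|$. The projection inequality gives

$$\lambda_t(\bar\gamma^t)^{\mathrm T}(x^{t+1}-z)\le(x^t-x^{t+1})^{\mathrm T}(x^{t+1}-z)\le\tfrac12\|x^t-z\|^2-\tfrac12\|x^{t+1}-z\|^2,$$

and hence

$$\lambda_t(\bar\gamma^t)^{\mathrm T}(x^t-z)\le\tfrac12\|x^t-z\|^2-\tfrac12\|x^{t+1}-z\|^2+\rho_t.\tag{9}$$

Together with (3), this proves (7).

Let $X$ contain the ball of radius $r>0$ about a point $c$, relative to its affine hull. Inserting $z=c+r\bar\gamma^t/\|\bar\gamma^t\|$ in (3) gives $(\bar\gamma^t)^{\mathrm T}(x^t-c)\ge r\|\bar\gamma^t\|-\Omega$. This inequality also holds if $\bar\gamma^t=0$. Once $\Delta_t\le r/2$, inequality (9) with $z=c$ therefore yields

$$r\lambda_t\|\bar\gamma^t\|\le2\Omega\lambda_t+\|x^t-c\|^2-\|x^{t+1}-c\|^2.$$

Summation gives (8). □

By (8), the sum $\sum_{s=a}^{b-1}\rho_s$ is at most $C(1+A_b-A_a)\sup_{s\ge a}\Delta_s$ for $b>a\ge t_0$. Under (6), it follows that $\sum_{s<t}\rho_s=o(A_t)$.

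**Proposition 3** (step length rules). *Let $\{\alpha_t\}$ satisfy (2). Then (6) holds in each of the following cases.*

*(a) $\lambda_t=\alpha_t$ and $\alpha_t\|\gamma^t\|\to0$.*

*(b) $\lambda_t=\alpha_t/\|\gamma^t\|$ (with $\lambda_t=\alpha_t$ when $\gamma^t=0$) or $\lambda_t=\alpha_t/\max\{1,\|\gamma^t\|\}$, provided that $\{\gamma^t\}$ is bounded or $X$ has interior points.*

**Proof.** Case (a) is immediate. In case (b), we have $\Delta_t\le\alpha_t\le\lambda_t(1+\|\gamma^t\|)$. If $\{\gamma^t\}$ is bounded, this gives $A_t\to\infty$. If $X$ has interior points, then $\bar\gamma^t=\gamma^t$, and by (8) a bounded sequence $\{A_t\}$ would make $\sum\alpha_t$ finite. □

**Remark 4** (*relations*). The two scalings are those of [11, Sections 2.2 and 2.4]. Some proviso is needed in (b), since large normals orthogonal to the affine hull of $X$ can make $\sum\lambda_t$ finite. The use of an interior ball to control unbounded directions is known; see [14].

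### 2.2. Errors measured in the local mean

**Definition 5.** A bounded sequence $\{e_t\}\subset\mathbb R_+$ is an *envelope* of a run if, for every $\sigma>0$ and all sufficiently large $a$,

$$\sum_{s=a}^{b-1}\lambda_s(\varepsilon_s-e_s)\le\sigma(1+A_b-A_a)\qquad\text{for all }b>a.\tag{10}$$

Every bounded sequence of tolerances $e_t\ge\varepsilon_t$ is an envelope, including $\{\varepsilon_t\}$ itself. The constant ε is an envelope if $\limsup\varepsilon_t\le\varepsilon$. Zero is an envelope if $\varepsilon_t\to0$ or if $\sum\lambda_t\varepsilon_t<\infty$. Conditions of the type (10) are familiar from stochastic approximation [10].

**Lemma 6** (an envelope may replace the errors). *Assume (6), and let $\{e_t\}$ be an envelope. For every continuous $w:X\to\mathbb R_+$,*

$$\limsup_{t\to\infty}A_t^{-1}\sum_{s<t}\lambda_s(\varepsilon_s-e_s)w(x^s)\le0.$$

**Proof.** Since $\varepsilon_s-e_s$ is bounded, uniform approximation allows us to assume that $w$ is Lipschitz continuous, with constant $K$. Fix $\sigma>0$, and take $a\ge t_0$ so large that (10) holds for all starting indices from $a$ on. Define

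$$q_a:=0,\qquad q_{s+1}:=\big(q_s+\lambda_s(\varepsilon_s-e_s-\sigma)\big)_+.$$

Each $q_s$ is either zero or a sum of consecutive terms $\lambda_i(\varepsilon_i-e_i-\sigma)$. Hence $0\le q_s\le\sigma$, by (10). Summation by parts and (8) give

$$\begin{aligned}\sum_{s=a}^{t-1}\lambda_s(\varepsilon_s-e_s-\sigma)w(x^s)&\le\sum_{s=a}^{t-1}(q_{s+1}-q_s)w(x^s)\\&=q_tw(x^t)+\sum_{s=a}^{t-1}q_{s+1}[w(x^s)-w(x^{s+1})]\\&\le\sigma\max w+\sigma KC(1+A_t).\end{aligned}$$

The upper limit is thus at most $\sigma(\max w+KC)$, and σ is arbitrary. □

**Lemma 7** (distance to a level set). *Let $\ell\ge0$ and $V_t:=\frac12\operatorname{dist}(x^t,X^\ell)^2$. Then*

$$V_{t+1}\le V_t-\lambda_t(u_t-\ell)_++\lambda_t\varepsilon_t\mathbf 1_{\{u_t>\ell\}}+\rho_t.\tag{11}$$

**Proof.** Use (7) with $z=\operatorname{proj}(x^t,X^\ell)$. If $u_t\le\ell$, then $z=x^t$ and the bracket in (7) vanishes. Otherwise, use $\mathcal L(z,y^t)\le v^*+\ell$ and $\mathcal L(x^t,y^t)=v^*+u_t-\varepsilon_t$. □

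The indicator in (11) is the essential feature: a subproblem error is charged to the level ℓ only while the iterate lies above that level.

### 2.3. Convergence to the optimal set

**Theorem 8** (convergence under a zero envelope). *Assume (6), and suppose that zero is an envelope. Then $\operatorname{dist}(x^t,X^*)\to0$. If also $\sum\lambda_t\varepsilon_t<\infty$ and $\sum\lambda_t^2\|\gamma^t\|^2<\infty$, then $\{x^t\}$ converges to a point of $X^*$.*

**Proof.** Take $\ell=0$ in Lemma 7, and fix $\eta>0$. By compactness, there is $c>0$ such that $u_t\ge c$ whenever $V_t\ge\eta$. Let $\sigma:=\min\{c/2,\eta\}$. By (8) and (10), there is $t_1$ such that $|V_{t+1}-V_t|\le D\Delta_t\le\eta$ for $t\ge t_1$, and

$$\sum_{s=a}^{b-1}(\lambda_s\varepsilon_s+\rho_s)\le\sigma(1+A_b-A_a),\qquad b>a\ge t_1.$$

If $a\ge t_1$ and $V_s\ge\eta$ for $a\le s<b$, then (11) gives

$$V_b\le V_a+\eta-\tfrac c2(A_b-A_a).$$

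Since $A_b\to\infty$, some $s\ge t_1$ has $V_s<\eta$. For any later $b$, let $a-1$ be the last index before $b$ at which $V<\eta$. Then $V_a\le2\eta$, and so $V_b\le3\eta$. This proves the first statement.

For $z\in X^*$, inequality (7) gives

$$\tfrac12\|x^{t+1}-z\|^2\le\tfrac12\|x^t-z\|^2+\lambda_t\varepsilon_t+\lambda_t^2\|\gamma^t\|^2.$$

Under the summability conditions, $\|x^t-z\|$ therefore converges. Taking $z$ to be an accumulation point of $\{x^t\}$ completes the proof. □

**Proposition 9** (the error condition is necessary). *Let $\lambda_t=\alpha_t$ satisfy (2). Let $\{e_t\}\subset\mathbb R_+$ be bounded, and suppose that, for some $\sigma>0$, there are arbitrarily large $a<b$ with*

$$\sum_{s=a}^{b-1}\alpha_se_s>\sigma(1+A_b-A_a).$$

*Then some bilinear problem has a run with bounded directions and $\varepsilon_t\le e_t$ for which $\operatorname{dist}(x^t,X^*)\not\to0$.*

**Proof.** Take $X=[0,1]$, $Y=[\sigma-\sup e_t,\sigma]$, $\mathcal L(x,y)=xy$ and $\gamma^t=y^t=\sigma-e_t$. Then $X^*=\{0\}$ and $\varepsilon_t=e_tx^t\le e_t$. If $x^t\to0$, then eventually $x^{t+1}\ge x^t+\alpha_t(e_t-\sigma)$. Summation gives $x^b>\sigma$ for arbitrarily large $b$, a contradiction. □

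**Remark 10** (*relations*). The proof of Theorem 8 follows the classical pattern used in [11, Theorems 3 and 8] and in [8]. Here it is applied without a bound on the directions and with the error condition (10).

## 3. Ergodic behaviour of the primal and dual errors

It is known that square summability is not needed for recovering the second component when the directions are bounded. Results of this kind, with various weights and step rules, are given by Anstreicher and Wolsey [1], Kiwiel, Larsson and Lindberg [9], Nesterov [15], and Gustavsson, Patriksson and Strömberg [6]. Nedić and Ozdaglar [13] give the corresponding estimates for constant steps.

Non-vanishing errors are studied by Kiwiel [8], Nedić and Bertsekas [12], and Bolte et al. [4]. Their results concern the best or the average objective value, or a problem-dependent neighbourhood that attracts the iterates. If $\varepsilon_t\le\varepsilon$, the standard estimate of the average shows, by Markov's inequality, that the iterations with an error of at least $k\varepsilon$ have asymptotic weight at most $1/k$.

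A separate line of work bounds the error of the last iterate for exact subgradients. Harvey et al. [7] show that a logarithmic loss can occur. Zamani and Glineur [16] find the exact dimension-free bound for constant steps, and Beretta et al. [3] prove that the loss is at most linear in the dimension. These bounds deteriorate with the horizon or the dimension.

We determine instead the possible distributions of the error. To our knowledge, neither this description nor the resulting sharp bounds for the subgradient scheme have appeared before.

### 3.1. Preliminaries

Given a run with envelope $\{e_t\}$, let $\pi_t$ be the probability distribution on $\mathbb R^2_+$ that puts the weight $\lambda_s/A_t$ on $(u_s,e_s)$ for each $s<t$. For a distribution π on $\mathbb R_+^2$, we denote the coordinates by $(U,E)$, and probability and expectation by $\mathbb P$ and $\mathbb E$. We write $\mathbb E[E;U>\ell]$ for $\mathbb E[E\mathbf 1_{\{U>\ell\}}]$.

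A pair $(\pi,d)$, with $E$ bounded and $d\ge0$, is called *admissible* if

$$\mathbb E(U-\ell)_+\le\mathbb E[E;U>\ell],\qquad\ell\ge0,\tag{12}$$

$$\mathbb EU+d\le\mathbb EE.\tag{13}$$

We call π *strict* if its support is finite, $E>0$, and (12) holds with strict inequality whenever $\mathbb P(U>\ell)>0$.

**Lemma 11** (reduction to finite support). *Let $(\pi,d)$ be admissible, with $E\le\bar e$ and $\bar e>0$. Then $(\pi,d)$ is a limit of pairs that have a strict distribution, satisfy (13) strictly, and have $E\le\bar e$. If $E\equiv\bar e$ under π, the same holds for the approximating pairs.*

**Proof.** For an integer $N\ge1$, let $h:=\bar e/N$, $\kappa:=N/(N+1)$, and

$$U':=\min\{h\lfloor U/h\rfloor,N\bar e\},\qquad E':=h(\lceil E/h\rceil+1)\ge E+h.$$

Let $0\le\ell<N\bar e$, and let $\ell'$ be the smallest multiple of $h$ that exceeds ℓ. Then $\{U'>\ell\}=\{U\ge\ell'\}$, and on this event $U'-\ell\le U-\ell'+h$. By (12) at the level $\ell'$,

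$$\mathbb E(U'-\ell)_+\le\mathbb E[E+h;U\ge\ell']\le\mathbb E[E';U'>\ell].$$

For $\ell\ge N\bar e$, the left-hand side is zero. Thus $(U',E')$ satisfies (12).

Since $\kappa^2<\kappa$ and $E'>0$, the distribution of $(\kappa^2U',\kappa E')$ is strict. It satisfies (13) strictly with $\kappa^2d$ in place of $d$. Moreover, $\kappa E'\le\bar e$, with equality where $E=\bar e$. Now let $N\to\infty$. □

Runs with prescribed distributions will be obtained from closed curves. A *loop* consists of a vector $p\in\mathbb R^n$ with positive entries, a Lipschitz curve $\xi:[0,T]\to\mathbb R^n_+$ with $\xi(0)=\xi(T)=0$, and a positive step function $e$ on $[0,T]$, such that

$$\xi'+p\ge0\qquad\text{and}\qquad\zeta:=e-(\xi'+p)^{\mathrm T}\xi\ge0\qquad\text{a.e.}\tag{14}$$

The *distribution* of the loop is that of $(p^{\mathrm T}\xi(\tau),e(\tau))$ for τ uniform on $[0,T]$. We call ζ the *slack*. Since $\int_0^T(\xi')^{\mathrm T}\xi\,d\tau=0$, its mean $\bar\zeta$ equals $\mathbb EE-\mathbb EU$ under the distribution of the loop.

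**Lemma 12** (approximation by loops). *Every strict π is a limit of distributions of loops. These distributions can be chosen with uniformly bounded supports, and with $e$ taking only values that $E$ takes under π.*

**Proof.** We use induction on the number of distinct positive values of $U$. If there are none, take $n=1$, $p=1$, $\xi\equiv0$, and a step function distributed as $E$.

Otherwise, let $a$ be the smallest positive value of $U$, and let $q:=\mathbb P(U>0)$. Let $\pi'$ be the conditional distribution of $(U-a,E)$ given $U>0$. Its first coordinate has one positive value fewer. Inequality (12) for $\pi'$ at the level ℓ is (12) for π at the level $a+\ell$, divided by $q$. Hence $\pi'$ is strict. The strict inequality (12) for π at the level $0$ reads

$$a<\mathbb E_{\pi'}E-\mathbb E_{\pi'}U.$$

By the induction hypothesis, there are therefore loops $(p,\xi,e)$ with $\bar\zeta>a$ whose distributions are arbitrarily close to $\pi'$.

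Fix such a loop. We use its slack to hold one new coordinate at an almost constant level. Choose $\beta>0$ with $\beta^2T\le\min\{a,\bar\zeta-a,1\}$, and put

$$\eta(\tau):=\frac a\beta+\beta\int_0^\tau\Big(\frac{\zeta(\tau')}{\bar\zeta}-1\Big)d\tau',\qquad0\le\tau\le T.$$

Then η is Lipschitz continuous, $\eta(0)=\eta(T)=a/\beta$, and $|\beta\eta-a|\le\beta^2T$. Consequently $0\le\beta\eta\le\bar\zeta$, and

$$\eta'+\beta=\beta\zeta/\bar\zeta\ge0,\qquad(\eta'+\beta)\eta=(\zeta/\bar\zeta)\,\beta\eta\le\zeta.$$

Thus the curve $(\xi,\eta)$ satisfies (14) with the vector $(p,\beta)$ and the same $e$.

Let $e^+$ be the largest value of $E$ under π, so that $e^+\ge\bar\zeta>a$. We form a loop in $\mathbb R^{n+1}$ from four consecutive pieces.

1. With $\xi=0$ and $e=e^+$, raise η from $0$ to $a/\beta$ at the constant speed $\beta(e^+-a)/a$. Here $(\eta'+\beta)\eta\le e^+$.
2. Traverse the curve $(\xi,\eta)$, with its step function $e$, a total of $N$ times.
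3. With $\xi=0$ and $e=e^+$, lower η to $0$ at the speed β. Here $\eta'+\beta=0$.
4. Rest at the origin for the time $NT(1-q)/q$, with $e$ distributed as $E$ given $U=0$. This piece is absent if $q=1$.

Every piece satisfies (14), and the durations of the first and third do not depend on $N$. Let $N\to\infty$, then $\beta\to0$, and finally let the distribution of the original loop tend to $\pi'$. The iterated limit of the distributions is π, so a diagonal sequence converges to π. The new coordinate adds at most $a+1$ to $p^{\mathrm T}\xi$, so the supports remain uniformly bounded. □

### 3.2. Main results

**Theorem 13** (every limit is admissible). *Assume (6), and let $\{e_t\}$ be an envelope. Then every accumulation point of $\{(\pi_t,d_t)\}$ is admissible.*

**Proof.** All $\pi_t$ are supported in one compact set. Let $(\pi,d)$ be an accumulation point. Summing (11) gives

$$\sum_{s<t}\lambda_s(u_s-\ell)_+\le\sum_{s<t}\lambda_s\varepsilon_s\mathbf 1_{\{u_s>\ell\}}+\tfrac12D^2+\sum_{s<t}\rho_s.$$

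The last two terms are $o(A_t)$. For $\sigma>0$, let φ equal $0$ on $(-\infty,\ell-\sigma]$, equal $1$ on $[\ell,\infty)$, and be affine in between. Bound the indicator by $\varphi(u_s)$, and apply Lemma 6 with $w=\varphi(f-v^*)$. In the limit,

$$\mathbb E(U-\ell)_+\le\mathbb E[E\varphi(U)].\tag{15}$$

As $\sigma\downarrow0$, the right-hand side tends to $\mathbb E[E;U\ge\ell]$. Applying the resulting inequality at levels decreasing to ℓ gives (12).

Next, sum (7) for a fixed $z$, and use the concavity of $\mathcal L(z,\cdot)$. This gives

$$A_t^{-1}\sum_{s<t}\lambda_s(v^*+u_s-\varepsilon_s)\le\mathcal L(z,\hat y^t)+A_t^{-1}\Big(\tfrac12D^2+\sum_{s<t}\rho_s\Big).$$

Minimizing over $z\in X$ and using Lemma 6 with $w\equiv1$ yields (13). □

The converse needs only the problems

$$X=[0,R]^n,\qquad Y=\prod_{j=1}^n[-M,p_j]\times[0,\bar e],\qquad\mathcal L(x,(y,y_0))=y^{\mathrm T}x-y_0,\tag{16}$$

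where $R$, $M$ and the $p_j$ are positive. For these problems, $f(x)=p^{\mathrm T}x$ and $v^*=0$.

**Theorem 14** (every admissible pair is approached). *Let $\{\alpha_t\}$ satisfy (2), and let $(\pi,d)$ be admissible with $E\le\bar e$, where $\bar e>0$. For every neighbourhood of $(\pi,d)$, there are a problem (16) and a run such that:*

- *$\lambda_t=\alpha_t$, and the directions are the gradients of $\mathcal L$ in $x$, so that (6) holds;*
- *the run has tolerances $e_t$ with $\varepsilon_t\le e_t\le\bar e$ for all $t$;*
- *$(\pi_t,d_t)$ converges to a point of the neighbourhood.*

*If $E\equiv\bar e$ under π, one may take $e_t\equiv\bar e$.*

**Proof.** By Lemma 11, we may assume that π is strict and that (13) is strict. Lemma 12 then provides a loop with $\bar\zeta>d$ whose distribution is as close to π as desired. The function $\nu:=d\zeta/\bar\zeta$ has mean $d$ and satisfies $0\le\nu\le\zeta$.

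Choose $\omega<1$ close to $1$. Multiply $p$ and ξ by $\sqrt\omega$, and multiply ν by ω. The new loop has a distribution close to π, the mean of ν is $\omega d$, and

$$(\xi'+p)^{\mathrm T}\xi+\nu\le\omega e\qquad\text{a.e.}\tag{17}$$

Extend ξ, $e$ and ν periodically. In (16), choose $R$ and $M$ to bound the coordinates of ξ and $|\xi'|$, respectively.

Let $t_1$ be an index to be fixed below. For $t<t_1$, set $x^t=0$, $(y^t,y_0^t)=(0,0)$ and $e_t=\bar e$. These subproblem solutions are exact. For $t\ge t_1$, let $\tau_t:=A_t-A_{t_1}$ and $I_t:=[\tau_t,\tau_{t+1}]$, and set

$$x^t:=\xi(\tau_t),\qquad y^t:=-\frac1{\alpha_t}\int_{I_t}\xi',\qquad y_0^t:=\frac1{\alpha_t}\int_{I_t}\nu,\qquad e_t:=\max_{I_t}e.$$

By (14), $(y^t,y_0^t)\in Y$. Further, $x^{t+1}=x^t-\alpha_ty^t\in X$, so this is a run with $\gamma^t=y^t$. By (17) and the Lipschitz continuity of ξ,

$$\varepsilon_t=(p-y^t)^{\mathrm T}x^t+y_0^t=\frac1{\alpha_t}\int_{I_t}\big[(\xi'(\tau)+p)^{\mathrm T}\xi(\tau_t)+\nu(\tau)\big]d\tau\le\omega e_t+C'\alpha_t,$$

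where $C'$ depends only on the loop. Choose $t_1$ so that $C'\alpha_t\le(1-\omega)\min e$ for all $t\ge t_1$. Then $\varepsilon_t\le e_t$.

The function $p^{\mathrm T}\xi$ is uniformly continuous, $e$ has finitely many jumps per period, and $\alpha_t\to0$. Hence $\pi_t$ converges to the distribution of the loop. The weighted average of the vectors $y^s$, $s<t$, equals $-x^t/A_t$ and tends to $0$. The weighted average of the numbers $y^s_0$ tends to $\omega d$. Since $\theta(0,\omega d)=-\omega d$, we obtain $d_t\to\omega d$. □

**Remark 15** (*tolerances and actual errors*). One can also arrange that $\varepsilon_t=e_t$ for all $t$. Add to $Y$ a variable $z\in[-\bar e,\bar e]$, and add the term $-|z|$ to $\mathcal L$. Let $|z^t|$ be the unused part of the tolerance, and give $z^t$ the sign opposite to that of $\sum_{s<t}\alpha_sz^s$. These sums stay bounded, so the average of the $z^t$ tends to zero and the limit of $(\pi_t,d_t)$ is unchanged.

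We next identify the worst case for the duality gap $G:=U+d$. Let $E^*$ be the non-increasing rearrangement of $E$ on $(0,1)$, and define

$$H(r):=\int_r^1E^*(s)\,\frac{ds}s,\qquad0<r\le1.$$

**Corollary 16** (the extremal distribution). *If $(\pi,d)$ is admissible and ψ is convex and non-decreasing on $\mathbb R_+$, then*

$$\mathbb E\psi(G)\le\int_0^1\psi(H(r))\,dr.\tag{18}$$

*For every bounded distribution of $E$, one admissible pair gives equality for all such ψ.*

**Proof.** The variable $G$ satisfies (12) in place of $U$. For $\ell\ge d$ this is (12) at the level $\ell-d$, and for $\ell<d$ it follows from (13).

Let $Q$ be the right-continuous non-increasing rearrangement of $G$. Put $\Phi(r):=\int_0^rQ$ and $B(r):=\int_0^rE^*$. Since $\mathbb P(G>Q(r))\le r$, inequality (12) for $G$ at the level $Q(r)$ gives

$$\Phi(r)-rQ(r)\le B(r).$$

Thus $-(\Phi(r)/r)'\le B(r)/r^2$ almost everywhere. Integrating over $[r,1]$ and using $\Phi(1)\le B(1)$, which is (13), we get

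$$\Phi(r)\le B(r)+rH(r)=\int_0^rH.$$

Therefore, for every $\ell\ge0$,

$$\mathbb E(G-\ell)_+=\max_{0\le r\le1}[\Phi(r)-r\ell]\le\int_0^1(H-\ell)_+.$$

The function ψ is a constant plus a non-negative mixture of the functions $(\cdot-\ell)_+$, so (18) follows.

For equality, take $d=0$ and $(U,E)=(H(S),E^*(S))$, with $S$ uniform on $(0,1)$. A non-empty event $\{U>\ell\}$ has the form $\{S<r\}$ with $H(r)=\ell$. Both sides of (12) then equal $B(r)$, and both sides of (13) equal $B(1)$. □

Write $g_{s,t}:=f(x^s)-\theta(\hat y^t)=u_s+d_t$, and let $\langle\cdot\rangle_t$ denote the average over $s<t$ with the weights $\lambda_s/A_t$.

**Corollary 17** (sharp tail and moment bounds). *Assume (6), and let $k\ge1$ and $q\ge1$. Then*

$$\limsup_{t\to\infty}\Big[\langle g_{s,t}^q\rangle_t^{1/q}-q\,\langle\varepsilon_s^q\rangle_t^{1/q}\Big]\le0.\tag{19}$$

*If a constant $\varepsilon>0$ is an envelope, then also*

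$$\limsup_{t\to\infty}\big\langle\mathbf 1_{\{g_{s,t}\ge k\varepsilon\}}\big\rangle_t\le\exp(1-k),\qquad\limsup_{t\to\infty}\langle g^q_{s,t}\rangle_t\le\Gamma(q+1)\,\varepsilon^q.\tag{20}$$

*None of the constants $q$, $\exp(1-k)$ and $\Gamma(q+1)$ can be reduced, even for the problems (16) and any prescribed step lengths (2). For (20), this remains true when $\varepsilon_t\le\varepsilon$ for all $t$.*

**Proof.** By compactness and Theorem 13, it suffices to bound the corresponding quantities for admissible pairs with bounded support. For (19) we use the envelope $e_t=\varepsilon_t$. The case $q=1$ is (13). For $q>1$, multiply (12) for $G$ by $q(q-1)\ell^{q-2}$ and integrate over $\ell>0$. This gives $\mathbb EG^q\le q\,\mathbb E[EG^{q-1}]$, and Hölder's inequality yields $\|G\|_q\le q\|E\|_q$.

If $E\equiv\varepsilon$, then $H(r)=-\varepsilon\ln r$, which is exponentially distributed with mean ε. The moment bound in (20) follows from (18). So does the tail bound, since

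$$\mathbf 1_{\{G\ge k\varepsilon\}}\le\varepsilon^{-1}\big(G-(k-1)\varepsilon\big)_+$$

and the right-hand side is continuous and convex in $G$.

For sharpness we apply Theorem 14 with $d=0$. Moments of $U$ and probabilities of open sets are lower semicontinuous under weak convergence, while the moments of $E$ converge because $E\le\bar e$. It is thus enough to exhibit suitable admissible pairs.

Let $Z$ be exponentially distributed with mean $1$. The pair $(U,E)=(\varepsilon Z,\varepsilon)$ attains the moment bound.

For the tail bound, let $k'>k$ and $E\equiv\varepsilon$. Put $U=\varepsilon Z$ if $Z<k'-1$, and $U=\varepsilon k'$ otherwise. Then $\mathbb EU=\varepsilon$. Inequality (12) is an equality for $\ell\le(k'-1)\varepsilon$, and it is immediate for larger ℓ. Moreover, $\mathbb P(U>k\varepsilon)\ge\exp(1-k')$. Now let $k'\downarrow k$.

For (19), take the extremal pair of Corollary 16 with $E^*(r)=\min\{r^{-1/q},N\}$. Then $\|E\|_q^q=1+q\ln N$, and $H(r)=q(r^{-1/q}-1)$ for $r\ge N^{-q}$. Hence

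$$\|U\|_q\ge q\big[(q\ln N)^{1/q}-1\big],$$

and $\liminf_{N\to\infty}\|U\|_q/\|E\|_q\ge q$. □

**Remark 18** (*relations*). Inequality (13) is the standard averaged estimate of the duality gap; compare [13,15]. In martingale theory, an inequality of the form (12) is the hypothesis of the Garsia–Neveu lemma, and the passage from it to moment and exponential bounds is classical [5, Chapter VI]. The rearrangement calculation in Corollary 16 is of the kind used for functions of bounded mean oscillation in [2]. Bringing in new orthogonal directions to raise the objective value is an idea found in the lower bounds of [3,7,16]. Our contribution is that the subgradient scheme obeys (12), and that it obeys no closed constraint beyond (12) and (13).

The results combine into the following theorem.

**Theorem 19** (asymptotic behaviour of the scheme). *Let $\mathcal L$ be continuous and convex–concave on a product of non-empty compact convex sets, and consider runs of (3), (4) that satisfy (6).*

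*(a) Fix $\bar e>0$. Collect the accumulation points of $\{(\pi_t,d_t)\}$ over all problems in all dimensions, all such runs, and all envelopes bounded by $\bar e$. The closure of this set is exactly the set of pairs that satisfy (12), (13) and $E\le\bar e$. The closure is the same if only the problems (16) and one prescribed sequence $\lambda_t=\alpha_t$ satisfying (2) are allowed.*

*(b) Every run satisfies (19). If a constant $\varepsilon>0$ is an envelope, the run also satisfies (20). The constants are best possible.*

*(c) If zero is an envelope, then $\operatorname{dist}((x^t,\hat y^t),X^*\times Y^*)\to0$. If also $\sum\lambda_t\varepsilon_t<\infty$ and $\sum\lambda_t^2\|\gamma^t\|^2<\infty$, then there is $x^\infty\in X^*$ with*

$$\operatorname{dist}\big((x^t,\hat y^t),\{x^\infty\}\times Y^*\big)\to0.$$

**Proof.** The admissible pairs with $E\le\bar e$ form a closed set. Indeed, (13) and (15) are preserved under limits, since their left-hand sides are lower semicontinuous and their right-hand sides are continuous. The inequalities (15) imply (12), as in the proof of Theorem 13. Part (a) now follows from Theorems 13 and 14, and part (b) is Corollary 17.

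In part (c), inequality (13) with $E=0$ gives $d_t\to0$. By compactness and the continuity of θ, we get $\operatorname{dist}(\hat y^t,Y^*)\to0$. Theorem 8 gives the rest. □

The hypotheses of [11, Theorem 20] imply all those of part (c), so that theorem is a special case. By Proposition 3(b), the scaled methods of [11] are covered as well when the directions are bounded or $X$ has interior points, provided that the averages use the scaled step lengths $\lambda_t$. Proposition 9 shows that the error condition in the first statement of (c) cannot be weakened.

## 4. Further research

Theorem 14 allows the dimension to grow with the accuracy of the approximation. We have not determined the attainable distributions in a fixed dimension. The results of [3] suggest that their supports are bounded by a multiple of $n\bar e$.

The gap $g_{s,t}$ compares the earlier iterates with the current average. For the simultaneous pairs $(x^s,\hat y^s)$ and a constant envelope $\varepsilon>0$, inequalities (13) and (20) show that a gap of at least $k\varepsilon$ has asymptotic weight at most $\exp(2-k)$. We do not claim that the constant in this last bound is sharp.

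Finally, the extremal runs choose unfavourably among the near-optimal subproblem solutions. It would be useful to know which properties of a practical heuristic, such as warm starts or a fixed selection rule, lead to lighter tails.
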